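# CertWalk: The Query Cost of Estimating Biharmonic Distance When the Spectral Gap Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

The *biharmonic distance* compares two nodes through the potential that a unit current between them creates across the graph. The ProbeWalk algorithm of Zheng and Zhang estimates it to relative error $\varepsilon$ in time $O(L^3/\varepsilon^2)$, up to a degree factor. Its truncation length $L$ is computed from the spectral gap, and is chosen by a doubling heuristic when the gap is unavailable. We study what a guarantee costs in that situation.

Any algorithm that has no spectral information and is correct on all connected graphs needs $\Omega(n^{2/3})$ adjacency-list queries on some $n$-node bounded-degree expanders. With the gap known, polylogarithmic time suffices on these graphs at constant accuracy. We match the lower bound, up to logarithmic factors, with an algorithm that certifies its own truncation length. More generally, for graphs with $n$ nodes and $m$ edges (both known), inverse gap at most $\kappa$ (unknown), and query nodes of degree $d\ge2$, the optimal number of queries is
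$$\tilde\Theta\Big(\sqrt{m\kappa}\,\big(n\kappa d^2/\varepsilon\big)^{1/6}\Big).$$
This holds when $\kappa$ exceeds a constant, $\varepsilon\le1/2$, $n\ge(\kappa d/\varepsilon)^5$, and the average degree is $O(\sqrt\kappa/\log\kappa)$.

## 1 INTRODUCTION

Distances derived from the graph Laplacian take account of all routes between two nodes. The biharmonic distance, which comes from geometry processing [14], is one of them, and it is now used for centrality and clustering in networks [4, 20]. These uses have led to local algorithms that answer a single-pair query by sampling random walks [15, 21]. ProbeWalk, due to Zheng and Zhang [21], does so with a relative-error guarantee.

Such algorithms take one global quantity as input: the mixing factor $\lambda$, which determines where the walks are cut off. Zheng and Zhang report that $\lambda$ could not be estimated within a day on their three largest networks. On those networks they double the truncation length until two successive estimates agree. This raises a question. Can this rule, or any other, carry the guarantee of ProbeWalk at a comparable cost?

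It cannot, and the obstruction has a simple shape. Let a *trap* contain a fraction $\gamma$ of the nodes of an expander, and attach it to a branch that would otherwise carry a fraction $\gamma$ of the current. No current passes through the trap, so all of its nodes sit at a potential of order $\gamma$. The squared biharmonic distance sums squared potentials over nodes, so the trap adds about $n\gamma^3$. We show that detecting the trap takes about $\sqrt{n/\gamma}$ queries. The choice $\gamma=n^{-1/3}$ gives $n^{2/3}$.

Our results are the following.

- **A lower bound** (Theorem 3.5). In the parameter range given in the abstract, every algorithm that is correct without spectral information needs $\tilde\Omega(\sqrt{m\kappa}\,(n\kappa d^2/\varepsilon)^{1/6})$ queries. On bounded-degree expanders, even an $n^{o(1)}$-factor approximation needs $n^{2/3-o(1)}$ queries (Corollary 3.6).
- **A truncation bound that does not involve $\lambda$** (Lemma 4.2). Its hypothesis can be checked by sampling, and its leading term has the same cubic form as the contribution of the trap.
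- **The CertWalk algorithm** (Theorem 4.5). It is correct on every connected graph. Its query cost matches the lower bound, up to logarithmic factors, throughout the range of Theorem 3.5. Its time bound is $\tilde O(\kappa)$ times its query bound.

**Table 1.** Cost on bounded-degree expanders at constant $\varepsilon$.

| Method | Needs $\lambda$ | Guarantee | Cost |
|---|---|---|---|
| ProbeWalk [21] | yes | yes | $O(\log^3 n)$ |
| ProbeWalk with doubling [21] | no | none proved | not analyzed |
| Laplacian solver [19] | no | yes | $\tilde O(n)$ |
| CertWalk | no | yes | $\tilde O(n^{2/3})$ |
| Any algorithm | no | yes | $\Omega(n^{2/3})$ |

These are worst-case results. They are consistent with the theorem and the measurements in [21], and we report no experiments.

## 2 PRELIMINARIES

### 2.1 Notations

Let $\mathcal G$ be a simple connected graph with node set $[n]$ and $m$ edges. Its degrees are $d_x$, its Laplacian is $\mathcal L=D-A$, and its transition matrix is $P=D^{-1}A$. The lazy walk has matrix $W=(I+P)/2$ and stationary distribution $\pi_x=d_x/2m$. With $\lambda_1\ge\dots\ge\lambda_n$ the eigenvalues of $P$, put
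$$\lambda=\max\{|\lambda_2|,|\lambda_n|\},\qquad \kappa(\mathcal G)=1/(1-\lambda).$$

We write $\mathbf 1_x$ for a standard basis vector, $\mathbf b_{xy}=\mathbf 1_x-\mathbf 1_y$, and $H=I-\frac1n\mathbf 1\mathbf 1^\top$. The energy of a vector $f$ is $\mathcal E(f)=f^\top\mathcal Lf$, and $\operatorname{osc}f=\max f-\min f$. The notation $\tilde O$ hides powers of $\log n$.

We use three known facts.

- **(F1) Maximum principle** [13]. If $\mathcal Lf=\mathbf b_{xy}$, then $f$ is largest at $x$ and smallest at $y$. The difference $f_x-f_y$ is the effective resistance, which is at most $\operatorname{dist}(x,y)$.
- **(F2) Carne–Varopoulos bound** [6]. For $i\ge1$, $W^i(x,y)\le2\sqrt{d_y/d_x}\,e^{-\operatorname{dist}(x,y)^2/2i}$.
- **(F3) Friedman's theorem** [9]. With probability tending to 1 as the even number $N$ grows, the union of three independent uniform perfect matchings on $N$ points has second adjacency eigenvalue at most $2.9$. Its Laplacian gap is then at least $1/10$, and we call it *expanding*.

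### 2.2 Problem Definition

For distinct nodes $s,t$, let $v=\mathcal L^\dagger\mathbf b_{st}$. As in [21], we work with the squared distance $\beta=\beta(s,t)=\|v\|^2$. Let $d=\min\{d_s,d_t\}$. We have $1=(\mathcal L\mathbf 1_s)^\top v\le\sqrt{d_s^2+d_s}\,\|v\|$, and likewise at $t$. Hence
$$\beta\ge 1/(2d^2).\tag{1}$$

A *query* returns the degree of any chosen node, or its $i$-th neighbor. In particular, an algorithm may examine uniformly random nodes.

**Problem 1** (Gap-free estimation). Given $n,m,s,t$, an error $0<\varepsilon\le1/2$, and query access to $\mathcal G$, return $\hat\beta$ with $|\hat\beta-\beta|\le\varepsilon\beta$.

A *gap-free estimator* solves Problem 1 with probability at least $2/3$ on every connected graph. We measure its expected cost on graphs with $\kappa(\mathcal G)\le\kappa$. The estimator is not told $\kappa$.

### 2.3 Existing Algorithms

*Global methods.* A Laplacian solver [19] needs no spectral information, but it reads the entire graph. So do the random-projection method of [20] and the index of [17].

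*Local methods.* The algorithms of Liu et al. [15] and ProbeWalk truncate a random-walk series at a length $L=\tilde O(\kappa(\mathcal G))$ computed from $\lambda$. With its degree factor written out, ProbeWalk takes time $O(L^3d^2/(d_{\min}^2\varepsilon^2))$ for constant failure probability.

*The stabilization rule.* The heuristic in [21] accepts the length $2L$ when the estimates at $L$ and $2L$ differ by a relative amount of at most $\varepsilon/2$. Section 3 shows that this rule, like every other, is either wrong on some graph or slow on some expander.

## 3 THE LOWER BOUND

We construct two random graphs that are hard to tell apart. The first mixes quickly, and the second contains a trap. The proofs of Lemmas 3.2–3.4 are in Appendix A.

### 3.1 The Hard Instances

Let $c$ be a small absolute constant, and let $\kappa_0$ and $B_0$ be large constants chosen after $c$. The parameters are:

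- a number $\kappa\ge\kappa_0$;
- integers $d\ge2$ and $1\le\Delta\le\sqrt\kappa/\ln\kappa$;
- a number $J=d^22^i$ with integer $i\ge1$;
- an even integer $B\ge B_0$.

Put
$$\ell=\lfloor c\sqrt\kappa\rfloor,\quad \nu=\Big\lfloor\frac{c\kappa}{\Delta\ln\kappa}\Big\rfloor,\quad S=\Delta\nu,\quad \rho=2\log_2(3\nu)+1,\quad N=JB.$$
Then $\nu\ge\ell>2\Delta+6$, $\ \rho\le4\ln\kappa\le\ell$, and $S=\Theta(\kappa/\ln\kappa)$.

**Definition 3.1.** An instance of *type 0* or *type 1* is built in four steps.

1. **Cells.** Take $N$ copies of the following graph on $3\nu$ nodes. Its *skeleton* is a spanning binary tree of depth at most $\log_2(3\nu)$, together with an edge joining the two children of the root. The root is the *center* of the cell. Split the nodes into three groups of size $\nu$, one for each of three colors. Within each group add $S$ fixed edges, called *slots*. These are non-skeleton edges of the circulant graph with differences $1,\dots,\Delta+3$. Enough exist because the skeleton has only $3\nu$ edges.

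2. **Antennas.** Let $s$ be the root of a tree that branches $d$ ways at each of its first two levels and two ways afterwards, until it has $J$ leaves, called *tips*. Give $t$ a disjoint copy of this tree. Cells $1,\dots,2J$ are the *ports*. Join the $i$-th tip to the center of port $i$ by a path of $\ell$ edges, called a *leg*.

3. **Matchings.** In type 0, draw an independent uniform perfect matching of the cells for each color. In type 1, first draw a *trap* $U$ consisting of one uniform port and a uniform set of $B-1$ non-port cells. Then, for each color, match $U$ and its complement separately and uniformly.

4. **Links.** For each cell and color, independently choose one uniform slot to be *active*. If two cells are matched in a color and their active slots are $\{x,x'\}$ and $\{y,y'\}$, replace these edges by $\{x,y\}$ and $\{x',y'\}$. The new edges keep the adjacency-list positions of the old ones.

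All instances are simple and have the same nodes and degrees. The maximum degree is at most $\max\{2\Delta+10,\,d+1\}$, and $d_s=d_t=d$. A type-0 instance is *expanding* if the union of its matchings is.

### 3.2 Spectrum and Distance

Write $\|f\|_C^2$ and $\|f\|_T^2$ for the sums of $f_x^2$ over the centers and the tips.

**Lemma 3.2.** *An expanding type-0 instance, with any even number of cells that is at least $2J$, has $\kappa(\mathcal G)\le\kappa$. If $f$ sums to zero over its centers, then*
$$\|f\|_C^2\le30\rho\,\mathcal E(f),\qquad \|f\|_T^2\le62\ell\,\mathcal E(f),\qquad \sum_xd_xf_x^2\le\kappa\,\mathcal E(f).$$

When each leg carries current $1/J$, the potential drop along it is $\eta=\ell/J$. The trap inherits the potential of its tip, and this separates the two types.

**Lemma 3.3.** *Let $\zeta=\kappa^{3/2}\log^2J/J$. There is a number $\beta_0\le32/d^2+O(\zeta)$, depending only on the parameters, such that:*

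- *with probability at least $0.99$, a type-0 instance is expanding and has $\beta\le\beta_0+O(\zeta)$;*
- *with probability at least $0.99$, a type-1 instance is connected and has $\beta\ge\beta_0-O(\zeta)+3\nu B\eta^2/8$.*

### 3.3 Query Complexity

Finding a link costs about $S$ queries, and about $J\sqrt B$ links must be found before the trap can be noticed.

**Lemma 3.4.** *Let $T=SJ\sqrt B/(4\cdot10^6)$. For any algorithm making at most $T$ queries, the acceptance probabilities on the two types differ by at most $0.04$.*

**Theorem 3.5.** *Let $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/2$. Let $d\ge2$, $\ 1\le\Delta\le\sqrt\kappa/\ln\kappa$ and $n\ge(\kappa d/\varepsilon)^5$ be integers. Every gap-free estimator makes*
$$\Omega\left(\sqrt{\frac{\Delta n\kappa}{\ln\kappa}}\;\Big(\frac{n\kappa d^2}{\varepsilon}\Big)^{1/6}\right)$$
*queries in expectation on some graph with between $n$ and $3n$ nodes, $\Theta(\Delta n)$ edges, maximum degree at most $\max\{2\Delta+10,d+1\}$, $\ \kappa(\mathcal G)\le\kappa$, and $d_s=d_t=d$.*

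*Proof.* Take the largest admissible $J$ with $J^3\le n\ell^2d^2/(1200\varepsilon)$. The assumption on $n$ ensures that it exists and that
$$J=\Theta\big((n\kappa d^2/\varepsilon)^{1/3}\big),\qquad J=\Omega(\kappa^2d^{7/3}\varepsilon^{-2}),\qquad J\le n^{7/15}.$$
Let $B$ be the least even integer with $3\nu JB\ge n$. Since $\nu\le n^{1/5}$, we have $B\ge n^{1/3}/3\ge B_0$. The cells contain between $n$ and $2n$ nodes, and the antennas contain at most $4J\ell\le n$.

Next,
$$\zeta=O(\kappa^{3/2}J^{-7/8})=O(\kappa^{-1/4}\varepsilon/d^2),\qquad \frac{3\nu B\eta^2}{8}\ge\frac{n\ell^2}{8J^3}\ge\frac{150\varepsilon}{d^2}.$$
For large $\kappa_0$, Lemma 3.3 therefore gives $\beta_0\le33/d^2$. On its two good events, $\beta\le\beta_0+\varepsilon/d^2$ for type 0 and $\beta\ge\beta_0+149\varepsilon/d^2$ for type 1. A correct estimate is at most $\beta_0+35\varepsilon/d^2$ in the first case and at least $\beta_0+41\varepsilon/d^2$ in the second.

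Suppose the estimator makes at most $T/100$ expected queries on every expanding type-0 instance. Allow it $T$ queries, and accept if it returns a value below $\beta_0+40\varepsilon/d^2$. By Markov's inequality, type 0 is accepted with probability at least $0.99(2/3-0.01)>0.65$. Type 1 is accepted with probability at most $1/3+0.01<0.35$. This contradicts Lemma 3.4.

Finally, $T=\Omega(\sqrt{SN\cdot S\cdot J})$ and $SN\ge\Delta n/3$, which gives the stated bound. ∎

**Corollary 3.6.** *Let $n$ be large and $2\le a\le n^{1/3}$. Suppose an algorithm without spectral information returns a value in $[\beta/a,\,a\beta]$ with probability at least $2/3$ on all connected graphs of maximum degree at most 12. Then it makes $\Omega(n^{2/3}a^{-1/3})$ expected queries on some such graph with $\Theta(n)$ nodes and $\kappa(\mathcal G)\le\kappa_0$.*

*Proof.* Take $\kappa=\kappa_0$, $d=2$ and $\Delta=1$, and choose $B$ from $J$ as above. For a constant $C\ge1$, Lemma 3.3 gives $\beta\le C$ for type 0 and $\beta\ge n/(8J^3)-C$ for type 1. Choose the largest admissible $J$ with $n/(8J^3)\ge3Ca^2$. Correct answers then separate the types, and the preceding argument gives the bound $\Omega(T)=\Omega(\sqrt{nJ})=\Omega(n^{2/3}a^{-1/3})$. ∎

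## 4 THE CERTWALK ALGORITHM

CertWalk also doubles a length parameter $L$. It stops when sampling shows that walks from $s$, from $t$ and from a uniform node rarely reach a place where mixing is poor.

### 4.1 A Truncation Bound without the Spectral Gap

Fix $L\ge2$ and $r=\lceil24\ln n\rceil$. A *hop* is a lazy walk that stops before each step with probability $1/L$. Its transition matrix is the personalized PageRank kernel
$$K=\frac1L\sum_{i\ge0}\Big(1-\frac1L\Big)^iW^i.$$
Let $\tau$ be the total length of $2r$ hops, so that $K^{2r}=\mathbb E\,W^\tau$. Let $(Y_i)$ and $(Y_i')$ be lazy walks from $s$ and $t$, independent of $\tau$. Define
$$Z=\frac12\sum_{0\le i<\tau}\Big(\frac{\mathbf 1_{Y_i}}{d_{Y_i}}-\frac{\mathbf 1_{Y'_i}}{d_{Y'_i}}\Big),\qquad h=\mathbb EZ,\qquad\beta_L=h^\top Hh.$$
Reversibility and the identity $(I-W)v=\frac12D^{-1}\mathbf b_{st}$ give
$$h=\mathbb E\sum_{0\le i<\tau}W^i(I-W)v=v-K^{2r}v.\tag{2}$$
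Also $\|Z\|_1\le\tau$. Hence $\|h\|_1\le2rL$ and $\mathbb E\|Z\|^2\le8r^2L^2$.

**Definition 4.1.** A node $x$ is *good* if $\pi(\{y:K(x,y)\ge\pi_y/4\})\ge2/3$. Let $e(x)$ be the probability that the chain $X_0=x,X_1,\dots,X_{r-1}$ with kernel $K$ contains a node that is not good. The length $L$ is *$\gamma$-certified* if each of $e(s)$, $e(t)$ and $\frac1n\sum_xe(x)$ is at most $\gamma$.

**Lemma 4.2** (Truncation bound). *If $n^{-2}\le\gamma\le1/10$ and $L$ is $\gamma$-certified, then*
$$|\beta-\beta_L|\le1200\,r^3\,nL\gamma^3+80\,r^{5/2}L^{3/2}\gamma.$$

*Proof.* **Step 1: coupling.** If $x$ and $y$ are good, then $K(x,\cdot)$ and $K(y,\cdot)$ both dominate $\pi/4$ on a common set of $\pi$-measure at least $1/3$. Hops from $x$ and $y$ can thus be coupled to agree with probability at least $1/12$. Couple two chains optimally at every hop. Since $(11/12)^r\le n^{-2}\le\gamma$, every node $x$ satisfies
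$$\delta_x:=\|K^r(x,\cdot)-K^r(s,\cdot)\|_{\rm TV}\le e(x)+e(s)+\gamma.$$
Therefore $\delta_t\le3\gamma$ and $\sum_x\delta_x\le3n\gamma$.

**Step 2: the first $r$ hops flatten the potential.** Put $w=K^rv$. Couple $X\sim K^r(s,\cdot)$ and $X'\sim K^r(t,\cdot)$ so that $\Pr[X\ne X']\le3\gamma$. Since $\mathcal LK=K^\top\mathcal L$,
$$\mathcal Lw=(K^\top)^r\mathbf b_{st}=\mathbb E\,\mathbf b_{XX'}.$$
Up to a constant, $w=\mathbb E\,\mathcal L^\dagger\mathbf b_{XX'}$. By (F1), $\operatorname{osc}w\le\mathbb E\operatorname{dist}(X,X')$.

Let $D_0=\sqrt{2r^3L}$. Except with probability $re^{-r}$, the $r$ hops take at most $r^2L$ steps in total. Summing (F2) over the nodes gives
$$\Pr[\operatorname{dist}(s,X)>D_0]\le(r+2n^{3/2})e^{-r}\le n^{-3}\le\gamma/n.$$
The same bound holds for $t$ and $X'$. With positive probability, $X=X'$ and both distances are at most $D_0$. So $\operatorname{dist}(s,t)\le2D_0$, and
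$$\operatorname{osc}w\le3\gamma\cdot4D_0+\frac{2\gamma}{n}\cdot n\le14\gamma D_0=:\omega.\tag{3}$$

**Step 3: the next $r$ hops reduce its variance.** Put $w'=K^rw$. Then $|w'_x-w'_s|\le\delta_x\omega$, so
$$\|Hw'\|^2\le\sum_x(w'_x-w'_s)^2\le3n\gamma\omega^2,\qquad\|Hw'\|_\infty\le\operatorname{osc}w'\le\omega.$$
By (2), $v=Hv=Hh+Hw'$. Hence
$$|\beta-\beta_L|\le\|Hw'\|^2+2\|h\|_1\|Hw'\|_\infty\le3n\gamma\omega^2+4rL\omega.$$
Substituting $\omega$ proves the lemma. ∎

For effective resistance, (2) and (3) give $|(v_s-v_t)-(h_s-h_t)|\le\omega$, with no polynomial factor in $n$. The term $n\gamma^3$ arises because the biharmonic distance sums over all nodes.

### 4.2 Random-Walk Based Test and Estimator

Goodness can be checked against a few random landmarks. We run local push [1] once from each landmark and reuse it for all sampled nodes, through the bidirectional estimator of [16]. The proof of the next lemma is in Appendix A.4.

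**Lemma 4.3.** *Suppose $\gamma\le1$ and $L/\gamma\le m$. There is a procedure $\mathrm{Test}(L,\gamma)$ with the following properties.*

1. *If $L$ is not $\gamma$-certified, it rejects with probability at least $1-n^{-4}$.*
2. *If $L\ge4\lceil2\kappa(\mathcal G)\ln(8m)\rceil$, it accepts with probability at least $1-n^{-4}$.*
3. *In expectation it uses $\tilde O(\sqrt{mL/\gamma})$ queries and $\tilde O(L\sqrt{mL/\gamma})$ time.*

To estimate $\beta_L$, let $\bar Z$ and $\bar Z'$ be independent averages of $R=\lceil1600r^2L^2d^2/\varepsilon^2\rceil$ independent copies of $Z$. The statistic $\bar Z^\top H\bar Z'$ is a cross-product of the kind used by ProbeWalk, averaged exactly over the Paired-Sign Probe. It can be computed from the nonzero entries of the two vectors.

**Lemma 4.4.** *If $\beta_L\le2\beta$, the median of $O(\log n)$ independent copies of $\bar Z^\top H\bar Z'$ is within $\varepsilon\beta/2$ of $\beta_L$ with probability at least $1-n^{-4}$. The expected time is $\tilde O(L^3d^2/\varepsilon^2)$.*

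*Proof.* Write $\bar Z=h+\xi$ and $\bar Z'=h+\xi'$. By (1), $\mathbb E\|\xi\|^2\le8r^2L^2/R\le\varepsilon^2\beta/100$. The error is $h^\top H\xi+h^\top H\xi'+\xi^\top H\xi'$, a sum of three uncorrelated terms of mean zero. Its second moment is at most
$$2\beta_L\cdot\frac{\varepsilon^2\beta}{100}+\Big(\frac{\varepsilon^2\beta}{100}\Big)^2<\frac14\Big(\frac{\varepsilon\beta}{2}\Big)^2.$$
By Chebyshev's inequality each copy fails with probability below $1/4$. Hoeffding's inequality then gives the claim for the median. ∎

### 4.3 Algorithm Description

**Algorithm 1:** $\mathrm{CertWalk}(n,m,s,t,\varepsilon)$

For $L=2,4,8,\dots$:

1. Set
$$\gamma_L=\min\left\{\Big(\frac{\varepsilon}{10^4r^3nLd^2}\Big)^{1/3},\ \frac{\varepsilon}{10^3r^{5/2}L^{3/2}d^2}\right\}.$$
2. If $L/\gamma_L>m$, read the graph, estimate $\beta$ with a Laplacian solver, and return the result.
3. If $\mathrm{Test}(L,\gamma_L)$ accepts, return the estimate of Lemma 4.4.

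**Theorem 4.5.** *On every connected graph, CertWalk solves Problem 1 with probability at least $1-n^{-2}$. If $\kappa(\mathcal G)\le\kappa$, its expected number of queries is*
$$\tilde O\left(\sqrt{m\kappa}\,\Big(\frac{n\kappa d^2}{\varepsilon}\Big)^{1/6}+\frac{\sqrt m\,\kappa^{5/4}d}{\sqrt\varepsilon}+\frac{\kappa^3d^2}{\varepsilon^2}\right),$$
*and its expected time is at most $\tilde O(\kappa)$ times this bound. The first term dominates when $n\ge(\kappa d/\varepsilon)^5$.*

*Proof.* Whenever step 3 is reached, $n^{-2}\le\gamma_L\le1/10$. If $L$ is $\gamma_L$-certified, Lemma 4.2 and (1) give
$$|\beta-\beta_L|\le0.2\,\varepsilon/d^2\le0.4\,\varepsilon\beta.$$
Lemma 4.4 then yields a correct answer. At most $\log_2m$ tests are run. Each test, and the final estimate or solve, fails with probability at most $n^{-4}$. A union bound proves correctness.

Step 2 reads the graph only when $m<\sqrt{mL/\gamma_L}$. So in every case round $L$ uses
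$$\tilde O\big(\sqrt{mL/\gamma_L}+L^3d^2/\varepsilon^2\big)$$
expected queries. The time bound has an extra factor $L$ in the first term. Both bounds grow by a factor of at most 8 when $L$ doubles. Once $L$ reaches the threshold $O(\kappa\log n)$ of Lemma 4.3, each round continues with probability at most $n^{-4}\le1/16$. The expected total is therefore bounded, up to logarithms, by the cost at that threshold, which is the displayed bound.

If $n\ge(\kappa d/\varepsilon)^5$, the first term is at least $\sqrt m\,\kappa^{3/2}d/\varepsilon$. Since $m\ge n-1$, this dominates the other two terms. ∎

Theorems 3.5 and 4.5 together give the bound in the abstract. In their common range, for $m=O(n)$ and $d=O(1)$, it reads $\tilde\Theta\big((n\kappa)^{2/3}\varepsilon^{-1/6}\big)$.

## 5 RELATED WORK

Local algorithms for biharmonic distance [15, 21] assume that $\lambda$ is given. For effective resistance, Cui, Wei and Yang [7] determine the query complexity when a lower bound on the gap is supplied. They also work with powers of the PageRank kernel. Cai, Chen and Peng [5] prove linear lower bounds for resistance on graphs that are not expanders, and our links use the same standard edge-switching device. In Theorem 3.5 the cost is incurred on the rapidly mixing instance itself.

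The closest work on stopping rules is by Ben-Hamou, Oliveira and Peres [3]. They show that sublinear self-stopping estimation of graph size from random walks is impossible in general. They also show that, given $m$, the $\ell_2$ mixing time $t_x$ from one node can be estimated in $\tilde O(t_x^{3/4}\sqrt m)$ steps at fixed accuracy. By Theorem 3.5, no test of that cost can certify a biharmonic distance. Haris et al. [11] remove the need to know $\lambda$ for resistance by applying the mixing test of Batu et al. [2], at a cost of $\tilde O(n^{5/3})$ times the walk length. To our knowledge, no sublinear gap-free estimator of biharmonic distance was previously known.

The use of random matchings in Lemma 3.4 follows the $\Omega(\sqrt n)$ lower bound of Goldreich and Ron [10] for testing expansion. Our comparison must continue past the birthday threshold, where the algorithm already sees many cycles. Classifying nodes by how well their walks overlap a common distribution is an idea from expansion reconstruction and testing [12, 18]. Lemma 4.2 converts such a classification into an error bound for $\beta$.

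## 6 CONCLUSION

The polylogarithmic cost of ProbeWalk on bounded-degree expanders depends on being told the spectral gap. Without it, the optimal cost at constant accuracy is $\tilde\Theta(n^{2/3})$, and a doubling procedure with a different stopping test attains it. Our bounds do not settle the query complexity when $n<(\kappa d/\varepsilon)^5$ or when the average degree is much larger than $\sqrt\kappa$. They also leave a factor $\tilde O(\kappa)$ between time and queries. It would be interesting to find the corresponding exponent for the $k$-harmonic distances of [4].

## A PROOFS

### A.1 Proof of Lemma 3.2

**Step 1: centers.** Join the centers of two matched cells through their skeleton trees and one link edge. Each such path has at most $\rho$ edges, and each edge lies on at most three paths. By Cauchy–Schwarz, the energy of $f$ on the union of the matchings is at most $3\rho\,\mathcal E(f)$. The gap $1/10$ gives the first inequality.

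**Step 2: other nodes.** In this step $f$ is arbitrary. If a path of at most $j$ edges joins $x$ to a center $z$, then $f_x^2$ is at most $2f_z^2$ plus $2j$ times the energy on that path.

Each cell has volume $O(S)$. Using tree paths, the cells contribute $O(S)\|f\|_C^2+O(S\rho)\mathcal E(f)$ to $\sum_xd_xf_x^2$. Similarly, the legs contribute $O(\ell)\|f\|_C^2+O(\ell^2)\mathcal E(f)$, and
$$\|f\|_T^2\le2\|f\|_C^2+2\ell\,\mathcal E(f).$$
With Step 1 and $\rho\le\ell$, this gives the second inequality.

Now consider a level $i$ of an antenna tree in which each node has $b_i\ge2$ children. Let $F_i$ be the Euclidean norm of $f$ on that level, and let $E_i^2$ be the energy between levels $i$ and $i+1$. The triangle inequality gives $\sqrt{b_i}F_i\le F_{i+1}+E_i$. For $\Sigma^2=\sum_ib_iF_i^2$, Minkowski's inequality yields
$$\Sigma\le\Sigma/\sqrt2+\|f\|_T+\sqrt{\mathcal E(f)}.$$
Degrees on level $i$ are at most $2b_i$, so these levels contribute $O(\|f\|_T^2+\mathcal E(f))$. Altogether,
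$$\sum_xd_xf_x^2\le O(S+\ell)\|f\|_C^2+O(S\rho+\ell^2)\mathcal E(f),\tag{4}$$
with constants independent of $c$.

**Step 3: eigenvalues.** We have $S\rho+\ell^2\le5c\kappa$. For small $c$, (4) and Step 1 give the third inequality. Any vector can be shifted to sum to zero over the centers, so $1-\lambda_2\ge1/\kappa$.

Let $\mathcal E^+(f)$ be the sum of $(f_x+f_y)^2$ over the edges. Then $\mathcal E(|f|)\le\mathcal E^+(f)$. Each center $x$ lies in its own triangle $xyz$, where
$$2f_x=(f_x+f_y)+(f_x+f_z)-(f_y+f_z).$$
Thus $\|f\|_C^2\le\mathcal E^+(f)$. Applying (4) to $|f|$ gives $\sum_xd_xf_x^2\le\kappa\,\mathcal E^+(f)$, that is, $1+\lambda_n\ge1/\kappa$. ∎

### A.2 Proof of Lemma 3.3

**Step 1: a reference potential.** Number the levels of an antenna $0,\dots,k$, counting the legs. Level $k-\ell$ consists of the tips and level $k$ of the port centers. The *antenna nodes* are those on levels below $k$. Each antenna has between $J\ell$ and $2J\ell$ of them. Let $n_i$ be the size of level $i$, and put $a_i=\sum_{j=i+1}^k1/n_j$.

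Define $v^0$ to be $a_i$ on level $i$ of the antenna of $s$, $-a_i$ on level $i$ of the antenna of $t$, and zero on the cells. Then
$$\mathcal Lv^0=\mathbf b_{st}-g,$$
where $g$ equals $1/J$ at the port centers of $s$, $-1/J$ at those of $t$, and zero elsewhere.

Put $\beta_0=\|v^0\|^2$ and $\Lambda=\sum_{i<k}n_ia_i$. We have $a_i\le2/n_{i+1}+\eta$ on the branching levels, $a_i=\eta$ at the tips, and $a_i\le\eta$ on the legs. Over the branching levels, $\sum n_i/n_{i+1}^2\le2/d^2$. Hence
$$\beta_0\le32/d^2+8\ell^3/J,\qquad\Lambda\le\log_2J+2\ell^2.$$

Consider any connected instance and any $f$ with $\mathcal Lf=\mathbf b_{st}$. In the antenna of $s$, a total current of 1 passes from level $i$ to level $i+1$. All nodes of a level have equally many children, so the averages of $f$ on these two levels differ by $1/n_{i+1}$. The antenna of $t$ behaves in the same way with the opposite sign. Therefore:

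(∗) *Within each antenna, $f-v^0$ has the same average on all levels $0,\dots,k$.*

**Step 2: type 0.** By (F3), we may assume that the instance is expanding. Let $u$ solve $\mathcal Lu=g$ and sum to zero over the centers. Lemma 3.2 gives
$$\mathcal E(u)=g^\top u\le\sqrt{2/J}\,\sqrt{30\rho\,\mathcal E(u)},\qquad\text{so}\qquad\mathcal E(u)\le60\rho/J.\tag{5}$$
Apply (∗) to $v^0+u$. The two averages of $u$ differ by $g^\top u$, so $\langle v^0,u\rangle=\Lambda\mathcal E(u)$. The vector $v$ has the least norm among solutions of $\mathcal Lf=\mathbf b_{st}$. Thus
$$\beta\le\|v^0+u\|^2\le\beta_0+(2\Lambda+\kappa)\frac{60\rho}{J}=\beta_0+O(\zeta).$$

**Step 3: the antennas in type 1.** By (F3), except with probability $1/200$ the matchings are expanding on both $U$ and its complement. The instance is then connected. By (∗) and convexity, each antenna contributes to $\|v\|^2$ at least
$$\min_{\sigma\in\mathbb R}\sum_{i<k}n_i(a_i+\sigma)^2\ge\frac{\beta_0}2-\frac{\Lambda^2}{J\ell}=\frac{\beta_0}2-O(\zeta).$$

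**Step 4: the trap.** Let $p$ be the port in $U$. Form $\mathcal G^*$ by deleting the cells of $U$ and attaching the leg of $p$ to the first remaining non-port cell. Rename that cell $p$, and renumber the other non-port cells consecutively. Conditional on $U$, the graph $\mathcal G^*$ is a type-0 instance with $N-B$ cells. In particular, it is independent of $p$.

When $\mathcal G^*$ is expanding, define $u$ on it as in Step 2 and put $v^*=v^0+u$. Call a node *exceptional* if $|u|>\eta/4$ there. By (5) and Lemma 3.2:

- the number of exceptional tips and centers is $O(\ell\rho/(J\eta^2))=O(J\rho/\ell)$;
- the total number of exceptional nodes is $O(\kappa\rho/(J\eta^2))=O(J\rho)$.

Let $x$ and $z$ be the tip and the center at the ends of leg $p$ in $\mathcal G^*$. The index $p$ is uniform, and $\rho/\ell\to0$ as $\kappa$ grows. So except with probability $1/200$, neither $x$ nor $z$ is exceptional.

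Assume that $p$ belongs to the antenna of $s$. The other case follows by negating all potentials. Then $v^*_x\ge3\eta/4$, and the leg carries a positive current $\varphi=(v_x^*-v_z^*)/\ell$.

Delete the edges and interior nodes of this leg from $\mathcal G^*$. The result is a connected graph $\mathcal G'$. Its Laplacian $\mathcal L'$ satisfies
$$\mathcal L'v^*=\mathbf b_{st}-\varphi\,\mathbf b_{xz}.$$
The type-1 instance consists of $\mathcal G'$ with the leg and the trap hanging from the single node $x$. Its potential $v$ therefore equals $v_x$ throughout the trap, and satisfies $\mathcal L'v=\mathbf b_{st}$ on $\mathcal G'$.

It follows that $\mathcal L'(v-v^*)=\varphi\,\mathbf b_{xz}$. By (F1), $v-v^*$ is largest at $x$. Every non-exceptional cell node $y$ of $\mathcal G'$ thus satisfies
$$v_x-v_y\ge v_x^*-v_y^*\ge\eta/2.$$
There are at least $3\nu(J-1)B-O(J\rho)\ge3\nu B$ such nodes, because $J\ge8$, $\rho\le\nu$ and $B\ge B_0$. Pair each of the $3\nu B$ trap nodes with a different one. Each pair contributes $v_x^2+v_y^2\ge\eta^2/8$ to $\|v\|^2$. None of these nodes is an antenna node, so adding Step 3 completes the proof. ∎

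### A.3 Proof of Lemma 3.4

It suffices to treat deterministic algorithms. Let $T_0=10^{-4}J\sqrt B$, so that $T=ST_0/400$. We take $B_0\ge10^8$.

**Step 1: reduction to matching queries.** A *matching query* returns the partner of a given cell in a given color. A simulator can draw the active slots itself. Degree queries and list positions outside the slots have fixed answers. The simulator needs a matching query only when the algorithm inspects an active slot whose matching edge is still unknown. Call this a *hit*.

Consider a cell and color whose matching edge is unknown. Given all answers so far, its active slot is uniform among its uninspected slots. While fewer than $S/2$ of its slots have been inspected, an inspection is a hit with probability at most $2/S$. At most $2T/S$ cell–color pairs receive $S/2$ inspections, and each yields at most one hit. The expected number of hits is therefore at most $4T/S=T_0/100$.

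Under either type, there are more than $T_0$ hits with probability at most $0.01$. It remains to show that $T_0$ matching queries distinguish the types with advantage at most $0.02$. We may assume that no known matching edge is queried again.

**Step 2: marked histories.** A cell is *touched* if it is a port or has appeared in a query or an answer. At most $\chi_0=2J+2T_0\le J\sqrt B/2500$ cells are ever touched. For the analysis we mark some touched cells. The algorithm does not see the marks.

In type 1, a touched cell is marked if it lies in $U$. In type 0, we create artificial marks:

- one uniform port is marked;
- a cell first touched as the argument of a query is marked independently with probability $1/J$;
- a cell first touched as an answer copies the mark of the argument.

In type 0, conditional on the transcript, each touched cell is marked with probability at most $1/J$. So the number of marks ever exceeds $\mu_0=100\chi_0/J$ with probability at most $0.01$. Note that $\mu_0\le B/2$ and $\chi_0+B\le N/2$.

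**Step 3: coupling.** Couple the marked histories step by step, stopping if they differ or contain more than $\mu_0$ marks. Suppose they agree, with $\chi$ touched cells of which $\mu$ are marked. In type 1, the rest of $U$ is a uniform set of $B-\mu$ untouched cells, and the matchings are uniform among the consistent completions.

*(i) The argument is untouched.* The two probabilities of marking it differ by
$$\Big|\frac{B-\mu}{N-\chi}-\frac BN\Big|\le\frac{2\chi_0}{JN}+\frac{2\mu_0}{N}.$$
We then count the argument as touched and reveal the answer, using (ii) or (iii). In both types, conditional on the answer being untouched, it is uniform among the untouched cells and carries the mark of the argument. So it is enough to compare the probabilities of touched answers.

*(ii) The argument is marked.* The answer is touched with probability at most $2\chi_0/N$ in type 0 and at most $2\mu_0/B$ in type 1. The sum of these bounds the variation distance. There are at most $3\mu_0$ such queries.

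*(iii) The argument is unmarked.* Let $F$ be the set of other touched cells still unmatched in the queried color, and let $F_1$ be its marked part. In type 0, each cell of $F$ has probability $1/M_0$, where $M_0=|F|+N-\chi$. In type 1, each cell of $F\setminus F_1$ has probability $1/M_1$, where $M_1=M_0-|F_1|-(B-\mu)$, and the cells of $F_1$ have probability zero. Since $0\le M_0-M_1\le B$ and $M_1\ge N/2$, the variation distance is at most
$$\frac{\chi_0B}{M_0M_1}+\frac{\mu_0}{M_0}\le\frac{4\chi_0}{JN}+\frac{2\mu_0}{N}.$$

Summing over the queries, the histories separate with probability at most
$$T_0\Big(\frac{6\chi_0}{JN}+\frac{4\mu_0}N\Big)+3\mu_0\Big(\frac{2\chi_0}N+\frac{2\mu_0}B\Big)\le61006\,\frac{\chi_0^2}{J^2B}<0.01.$$
Together with Step 2, the advantage is at most $0.02$. ∎

### A.4 Proof of Lemma 4.3

Let $C$ be a large constant and $\theta=\sqrt{\gamma/(mL)}$. The hypothesis gives $m\theta\ge1$.

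**Step 1: landmarks.** We use a simplified form of the edge sampler of [8]. Let $M=\lceil4\sqrt m\rceil$. Draw a uniform node $x$ and a uniform $i\in[M]$ until $i\le d_x\le M$, and output the $i$-th edge at $x$.

Fewer than $\sqrt m/2$ nodes have degree above $M$, and they span at most $m/8$ edges. Every other edge is output with probability at least $1/(2m)$. The expected number of trials is $O(n/\sqrt m)=O(\sqrt m)$. A set of $\pi$-measure above $1/3$ meets more than $m/3$ edges, so it meets the sampled edge with probability above $(1/3-1/8)/2>1/10$.

Sample $\lceil C\ln n\rceil$ edges, and call all their endpoints *landmarks*.

**Step 2: push.** For each landmark $o$, run the procedure of [1]. Start from $p=0$ and $q=\mathbf 1_o$. While some $q_y>\theta d_y$, move a fraction $1/L$ of $q_y$ to $p_y$ and redistribute the rest according to $W(y,\cdot)$. This preserves
$$K(o,\cdot)=p+\sum_yq_yK(y,\cdot).$$
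Once pushed, a node always holds residual at least $\theta d_y/4$, and $\|q\|_1\le1$. The pushed nodes therefore have volume at most $4/\theta$. With answers cached, the procedure makes $O(1/\theta)$ queries. Each push moves at least $\theta d_y/L$ into $p$, so the time is $\tilde O(L/\theta)$.

As in [16], reversibility gives, for every node $x$,
$$\frac{K(x,o)}{\pi_o}=\frac{2m\,p_x}{d_x}+\mathbb E_{Y\sim K(x,\cdot)}\Big[\frac{2m\,q_Y}{d_Y}\Big].\tag{6}$$
The random variable in (6) lies in $[0,2m\theta]$. Estimate its mean with $\lceil Cm\theta\ln n\rceil$ independent hops from $x$. Say that $(x,o)$ *passes* if the resulting estimate of (6) is at least $3/8$. By Chernoff bounds, except with probability $n^{-\Omega(C)}$, the pair passes if (6) is at least $1/2$ and fails if (6) is below $1/4$.

**Step 3: the test.** Independently of the landmarks, sample $\lceil C\ln n/\gamma\rceil$ chains $X_0,\dots,X_{r-1}$ from each of three starts: $s$, $t$, and a fresh uniform node. Accept if every pair consisting of a sampled node and a landmark passes. There are $\tilde O(1/\gamma)=\tilde O(n^2)$ pairs. For large $C$, all the Chernoff guarantees hold except with probability $n^{-4}/2$.

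Suppose $L$ is not $\gamma$-certified. Except with probability $n^{-C}$, some sampled node $x$ is not good. Fix the first such node. The set $\{y:K(x,y)<\pi_y/4\}$ has $\pi$-measure above $1/3$, so it contains a landmark except with probability $n^{-C/10}$. That pair fails, which proves property 1.

For property 2, the spectral decomposition of $W$ gives
$$|W^i(x,y)/\pi_y-1|\le2m\,e^{-i/(2\kappa(\mathcal G))}.$$
This is at most $1/4$ for $i\ge i_0=\lceil2\kappa(\mathcal G)\ln(8m)\rceil$. If $L\ge4i_0$, a hop takes at least $i_0$ steps with probability at least $3/4$. Hence $K(x,y)\ge\frac9{16}\pi_y$ for all $x,y$, and every pair passes.

Each hop has expected length below $L$. The expected number of queries is therefore
$$\tilde O\big(\sqrt m+1/\theta+Lm\theta/\gamma\big)=\tilde O\big(\sqrt{mL/\gamma}\big).$$
The time bound replaces $1/\theta$ by $L/\theta$, which proves property 3. ∎
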